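\documentclass[10pt]{article}

\usepackage{amsthm,amsmath,amssymb,natbib}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\vol}{vol}
\newcommand{\eps}{\varepsilon}
\newcommand{\lin}{\mathrm{lin}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\numberwithin{theorem}{section}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

\title{The Cost in Comparisons of Estimating a Normal Standard Deviation: A Rule of Sixteen}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Grubbs--Weaver estimator of a standard deviation is one of many that are calculated by comparing observations and then forming a weighted sum of them. We determine, up to constant factors, the least efficiency that an unbiased estimator of this kind must lose when the number of comparisons is limited. For a normal sample of size $n\geq2$ with unknown mean, and an average of $c\geq1$ comparisons per observation, the least loss has exact order $16^{-c}+1/n$. This order is attained by a weighted sum of quasi-ranges. Thus asymptotically one quarter of the comparisons needed to sort the sample are necessary and sufficient to reach a loss of order $1/n$. Allowing comparisons between arbitrary linear combinations of the data improves the least loss by at most a factor of order $\log(c+1)$. For comparisons between observations, the ``rule of sixteen'' also holds in large samples from smooth populations whose score function satisfies a curvature condition, including the logistic and Rayleigh distributions.
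\end{abstract}

\section{Introduction}

Let $X_1,X_2,\dots,X_n$ be a random sample from a continuous population with unknown standard deviation $\sigma$, and write
\[ X_{1:n}\leq X_{2:n}\leq\cdots\leq X_{n:n} \]
for the order statistics. For $1\leq i\leq n/2$, the $i$th quasi-range is
\[ R^{(i)}=X_{n+1-i:n}-X_{i:n}, \]
so that $R^{(1)}$ is the range.

For a normal population, the best unbiased estimator of $\sigma$ is a multiple of the sample standard deviation $S$. There is a long tradition of substitutes for $S$ that give up some efficiency in return for an easier calculation. \citet{Mo} used a few selected order statistics, while \citet{J} and \citet{D} used sums of quasi-ranges. \citet{GW} split the sample into subsamples and took a weighted sum of their ranges. Their computations favored subsamples of size eight, for which the asymptotic efficiency is 75.38 percent \citep[p.~11]{HB}. If the whole sample is sorted, then the best linear unbiased estimator of \citet{L} becomes available, and full asymptotic efficiency can be reached \citep{CGJ}.

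\citet{SC} found the optimal Grubbs--Weaver partition for an exponential population. They closed by asking about quasi-ranges, other populations, and the efficiencies that result. Behind these questions lies a more basic one. All of the substitutes above are calculated in the same way: some observations are compared with each other, and the answers determine the weights in a weighted sum. What is the best compromise between labor and efficiency over \emph{all} such procedures?

The works just cited optimize within particular families of estimators, and we know of no earlier bound that covers every procedure using a given number of comparisons. Here we solve the problem up to constant factors. For a normal population with unknown mean, the least loss of efficiency of an unbiased estimator that makes $cn$ comparisons on average, $c\geq1$, has order
\[ 16^{-c}+\frac1n. \]
The lower bound persists, apart from a factor $\log(c+1)$, when arbitrary linear combinations of the data may be compared. We also obtain the order $16^{-c}$ in large samples from other smooth populations, under Condition~(A) below.

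The law should be set beside the classical one for quantization, in which a description of $c$ bits per observation leaves a mean squared error of order $4^{-c}$ \citep{GP}. We borrow from that theory the use of entropy and Jensen's inequality. However, we must approximate a single sum of $n$ terms, and the errors in the terms might be made to cancel. The main task is to show that they cannot.

For comparisons between observations we do this with the poset polytopes of \citet{St}, which were applied to sorting by \citet{KK}. For linear comparisons we need a lower bound on the variance of $|X|^2$ when $X$ is uniform on a polytope. \citet[Theorem~6]{RV} proved such a bound in their work on decision trees. It has order $n/\log n$ for polytopes of unit volume that have polynomially many facets and lie in a ball of polynomial radius. A loss of $\log n$ would say nothing about a fixed budget $c$ as $n\to\infty$. By modifying their argument we obtain the order $n/\log(2m/n)$ for $m$ facets, with no condition on the radius.

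\section{Precise Statement of the Problem}

Let $X_1,\dots,X_n$, $n\geq2$, be independent with density $\sigma^{-1}f((x-\mu)/\sigma)$, where $f$ is a known density of variance one. The location $\mu$ is either unknown or known to be $0$. We assume that the model is regular, i.e.\ differentiable in quadratic mean in its unknown parameters, with nonsingular Fisher information.

A \emph{rule} is a finite binary decision tree with an affine function of $X=(X_1,\dots,X_n)$ at each leaf. Its value $T$ is the value of the function at the leaf that the data reach. We consider two kinds of question at the internal nodes:
\begin{itemize}
\item an \emph{ordinary comparison} asks whether $X_i<X_j$;
\item a \emph{linear comparison} asks whether $b_0+b_1X_1+\cdots+b_nX_n>0$.
\end{itemize}
The \emph{cost} of a rule is the expected number of comparisons divided by $n$. An \emph{estimator} is a rule that is unbiased for $\sigma$ at all parameter values.

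\begin{remark}
Each question, and all of the final weights, may depend in any way on the earlier answers. Additions and multiplications by constants are free. What is excluded is multiplying data by data, as in the formula for $S$. Both classes of rules are preserved by changes of origin and scale, so we evaluate all costs and moments at $(\mu,\sigma)=(0,1)$. The estimators that we construct have the same cost and efficiency at every parameter value.
\end{remark}

The scores for location and scale are $\psi_\mu=-f'/f$ and $\psi_\sigma(x)=-1-xf'(x)/f(x)$. If $\mu$ is known, let $\psi=\psi_\sigma$. Otherwise let $\psi$ be the residual of $\psi_\sigma$ after linear regression on $\psi_\mu$. Put
\[ I=\E\psi(X_1)^2,\qquad \Psi=\sum_{i=1}^n\psi(X_i). \]
For the normal distribution, $\psi(x)=x^2-1$ and $I=2$. The \emph{loss} of an estimator is one minus its efficiency relative to the Cram\'er--Rao bound:
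\[ \eps(T)=1-\frac{1}{nI\Var T}. \]
For $c\geq1$, let $\eps_n(c)$ be the infimum of $\eps(T)$ over estimators of cost at most $c$ that use ordinary comparisons. Define $\eps_n^{\lin}(c)$ in the same way with linear comparisons. A multiple of $|X_1-X_2|$ is always available, so $\eps_n^{\lin}(c)\leq\eps_n(c)\leq1$.

\begin{proposition}\label{approx}
Every estimator $T$ satisfies
\begin{equation}\label{loss}
\eps(T)=\frac1{nI}\min_{\alpha,\beta}\E(\Psi-\alpha-\beta T)^2.
\end{equation}
Moreover, let $L$ be a rule of cost at most $c$, $c\geq1$, that uses ordinary comparisons. Suppose that $L$ is scale equivariant, and also translation invariant if $\mu$ is unknown. Then
\begin{equation}\label{upper}
\eps_n(c)\leq\frac{\Var(\Psi-L)}{nI}.
\end{equation}
\end{proposition}

\begin{proof}
The second moment of a rule is locally bounded in the parameters. Hence the derivatives of its mean are its covariances with the scores \citep[\S I.7]{IH}. For an estimator this gives $\Cov(T,\Psi)=1$. So $1/(nI\Var T)$ is the squared correlation of $T$ and $\Psi$, which is \eqref{loss}.

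In the same way $\Cov(L,\Psi)=\E L$. If $\E L=0$, the right side of \eqref{upper} is at least $1$. Otherwise $L/\E L$ is an estimator, and \eqref{loss} applies to it.
\end{proof}

Our main result is the following.

\begin{theorem}[The ``Rule of Sixteen'']\label{main}
Let the population be normal with unknown mean. There are absolute constants $\kappa,C>0$ such that for all $n\geq2$ and $c\geq1$,
\[ \kappa\left(16^{-c}+\frac1n\right)\leq\eps_n(c)\leq C\left(16^{-c}+\frac1n\right). \]
\end{theorem}

Linear comparisons permit much more. For instance, one may compare observations with the sample mean, or rotate the data before comparing them. This turns out to be of very little help.

\begin{theorem}\label{linear}
Let the population be normal with unknown mean. There is an absolute constant $\kappa>0$ such that for all $n\geq2$ and $c\geq1$,
\[ \eps_n^{\lin}(c)\geq\kappa\left(\frac{16^{-c}}{\log(c+1)}+\frac1n\right). \]
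\end{theorem}

Solving these inequalities for $c$ gives the price of a prescribed efficiency.

\begin{corollary}\label{quarter}
Let the population be normal with unknown mean, and let $2C/n\leq\eps\leq1/100$. The least expected number of ordinary comparisons with which an estimator can have loss at most $\eps$ is
\[ \frac n4\log_2\frac1\eps+O(n). \]
Linear comparisons save at most $O(n\log\log\log(1/\eps))$ of these.
\end{corollary}

The unbiased multiple of $S$ itself has a loss of order $1/n$. By Corollary~\ref{quarter}, this order costs $\frac14n\log_2n+O(n)$ ordinary comparisons, whereas sorting costs $n\log_2n+O(n)$.

For other populations we need a hypothesis that keeps $\psi$ curved. Let $F$ be the distribution function of $f$, and let $Q=F^{-1}$.

\medskip\noindent\textbf{Condition (A).} The support of $f$ is an interval. There are constants $p\geq1$ and $\eta>0$, and a finite set $\mathcal Z\subset[0,1]$ containing $0$ and $1$, with the following property. Write $d(u)$ for the distance from $u$ to $\mathcal Z$. At every $x=Q(u)$ with $u\notin\mathcal Z$, the functions $f$ and $\psi''$ are continuous, and
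\[ d(u)^p\leq f(x)\leq d(u)^{-p},\qquad d(u)^p\leq|\psi''(x)|\leq d(u)^{-p},\qquad |\psi(x)|\leq p\,d(u)^{\eta-1/2}. \]

\begin{theorem}\label{general}
Under Condition~{\rm(A)} there are constants $\kappa_f,C_f>0$, depending only on the model, such that for all $c\geq1$,
\[ \inf_{n\geq2}\eps_n(c)\geq\kappa_f\,16^{-c}\qquad\mbox{and}\qquad\limsup_{n\to\infty}\eps_n(c)\leq C_f\,16^{-c}. \]
\end{theorem}

\begin{remark}
Condition (A) holds for the normal, logistic, Gumbel and Student $t_\nu$ ($\nu>2$) distributions with $\mu$ unknown. With $\mu$ known, it holds for the lognormal distribution and for Weibull distributions of shape other than $1$, including the Rayleigh. In each case $\psi''$ has at most two zeros, all simple, and we place their images under $F$ in $\mathcal Z$. Some curvature is necessary. For the exponential and $\chi^2$ distributions with known origin, $\psi$ is affine, and a multiple of the sample mean is fully efficient at cost zero.
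\end{remark}

\begin{example}
The range of eight numbers can be found with ten comparisons. For normal data with $8\mid n$, the Grubbs--Weaver estimator can therefore be calculated at cost $5/4$, and its loss is about $0.246$. The sum $R^{(1)}+\cdots+R^{(\lfloor n/2\rfloor)}$ requires only that the sample be split at the median, and its unbiased multiple has limiting loss $1-1/(\pi-2)\approx0.124$. The sum $R^{(1)}+\cdots+R^{(\lfloor n/4\rfloor)}$ requires a split at the two quartiles, and has limiting loss about $0.037$. The estimator in Section~\ref{construct} is a positive combination of sums of this type.
\end{example}

Below, $A\lesssim B$ means that $A$ is at most a constant times $B$, and $A\asymp B$ means $A\lesssim B\lesssim A$. The constants may depend on the model, but on nothing else.

\section{Proof of Theorem~\ref{main}}

We first prove that, under Condition (A), every rule $T$ of cost at most $c$ that uses ordinary comparisons satisfies
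\begin{equation}\label{goal}
\E(\Psi-T)^2\gtrsim n\,16^{-c}.
\end{equation}
Since $\alpha+\beta T$ is a rule of the same cost, \eqref{loss} then gives $\eps_n(c)\gtrsim16^{-c}$.

\subsection{Reformulation in terms of order polytopes}

Put $U_i=F(X_i)$, and let $\lambda$ be the leaf reached by the data. The answers leading to $\lambda$ generate a partial order $\prec$ on $\{1,\dots,n\}$. Given $\lambda$, the vector $U$ is uniform on the \emph{order polytope}
\[ O_\lambda=\{u\in[0,1]^n: u_i\leq u_j\mbox{ whenever }i\prec j\}, \]
whose volume is the probability of that leaf. The entropy of the leaf of a binary tree, measured in bits, is at most its expected depth. Hence
\begin{equation}\label{kraft}
\E\log\vol O_\lambda\geq-cn\log2.
\end{equation}
Define
\[ l_i=\max\big(\{0\}\cup\{U_j:j\prec i\}\big),\qquad r_i=\min\big(\{1\}\cup\{U_j:i\prec j\}\big). \]
Given $\lambda$ and all the other coordinates, $U_i$ is uniform on $(l_i,r_i)$. We write $\E_i$ for expectation under this conditioning.

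\subsection{Statement and proof of the key lemma}

The first part of the lemma says that the intervals $(l_i,r_i)$ are not too short. The second will prevent cancellation among the errors made on them.

\begin{lemma}\label{key}
Let $U$ be uniform on an order polytope $O\subset[0,1]^n$.
\begin{enumerate}
\item[\rm(i)] $\sum_{i=1}^n\E\log(r_i-l_i)\geq\log\vol O-n$.
\item[\rm(ii)] If $D_i$ is a function of $(U_i,l_i,r_i)$ with $|D_i|\leq1$ and $\E_iD_i=0$ for each $i$, then $\E(D_1+\cdots+D_n)^2\leq9n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $Y_i=U_i-l_i$. By \citet[Theorem~3.2]{St}, the map $U\mapsto Y$ is a piecewise linear bijection of $O$ onto the chain polytope. This is the set of nonnegative vectors whose sum along each chain is at most $1$. When the coordinates are listed in an order extending $\prec$, each linear piece is triangular with unit diagonal. So $Y$ is uniform on a convex set of volume $\vol O$, and each $Y_i$ has a log-concave density $\pi_i$.

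Since $Y_i$ is conditionally uniform on $(0,r_i-l_i)$, we have $\pi_i(0+)=\E(r_i-l_i)^{-1}$. The function $\phi=\log(\pi_i(0+)/\pi_i)$ is convex and vanishes at $0$, so $\phi(y)\leq y\phi'(y)$. Integration by parts over the support of $\pi_i$ gives
\[ \E\phi(Y_i)\leq-\int y\,\pi_i'(y)\,dy\leq1. \]
Thus the differential entropy of $Y_i$ satisfies
\[ \mathcal H(Y_i)\leq1-\log\E(r_i-l_i)^{-1}\leq1+\E\log(r_i-l_i). \]
Now use $\log\vol O=\mathcal H(Y)\leq\sum_i\mathcal H(Y_i)$.

(ii) Fix $j\neq i$, and obtain $U'$ from $U$ by redrawing the $j$th coordinate uniformly on $(l_j,r_j)$. Then $U'$ is also uniform on $O$. Given the other coordinates, $D_i(U')$ and $D_j(U)$ are independent, so $\E[D_i(U')D_j(U)]=0$. Furthermore $D_i(U)=D_i(U')$ unless the $j$th coordinate is an endpoint of the $i$th interval, at $U$ or at $U'$. Therefore
\[ \E[D_iD_j]=\E\big[(D_i(U)-D_i(U'))D_j(U)\big]\leq4\Pr\big(U_j\in\{l_i,r_i\}\big). \]
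The coordinates are almost surely distinct, so the right side sums over $j\neq i$ to at most $8$. Add $\E D_i^2\leq1$ and sum over $i$.
\end{proof}

\subsection{The lower bound}\label{lowerbound}

We attach a test function to each interval $(l,r)\subset(0,1)$. Let $d^*$ be the maximum of $d$ on $[l,r]$, and let $u^*$ be the leftmost point where it is attained. Some component of $(l,r)\setminus\mathcal Z$ has length at least $(r-l)/|\mathcal Z|$, so $d^*\geq(r-l)/(2|\mathcal Z|)$. The interval
\[ J=[l,r]\cap[u^*-d^*/2,\ u^*+d^*/2] \]
therefore has length $|J|\geq(r-l)/(4|\mathcal Z|)$, and $d\geq d^*/2$ on $J$.

Write $Q(J)=[x_0-b,x_0+b]$ and $\gamma=(d^*/2)^p$. On $Q(J)$ we have $\gamma\leq f\leq1/\gamma$ and $|\psi''|\geq\gamma$, and $\psi''$ has constant sign. In particular $2b\geq\gamma|J|$. With $P_2(t)=(3t^2-1)/2$, define
\[ D(x)=\pm\frac{\gamma}{f(x)}\,P_2\!\left(\frac{x-x_0}{b}\right)\quad\mbox{for }x\in Q(J), \]
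where the sign is that of $\psi''$, and let $D=0$ elsewhere. Then $|D|\leq1$ and $\int Df=\int xDf=0$. Since $P_2$ is the second derivative of $(1-t^2)^2/8$, two integrations by parts give
\[ \int D\psi f=\frac{\gamma b^3}{8}\int_{-1}^1(1-t^2)^2\,|\psi''(x_0+bt)|\,dt\gtrsim\gamma^5(r-l)^3. \]

Let $D_i$ be the test function of $(l_i,r_i)$, evaluated at $X_i$. Under $\E_i$, the density of $X_i$ on its interval is $f/(r_i-l_i)$. Also $\Psi-T$ equals $\psi(X_i)$ plus an affine function of $X_i$. Hence $\E_iD_i=0$ and, because $d^*\geq d(U_i)$,
\[ \E[(\Psi-T)D_i]\gtrsim\E\big[(r_i-l_i)^2d(U_i)^{5p}\big]. \]
Unconditionally $U_i$ is uniform on $(0,1)$, so $\E\log d(U_i)$ is a finite constant. Jensen's inequality, Lemma~\ref{key}(i) and \eqref{kraft} now give
\[ \E\Big[(\Psi-T)\sum_iD_i\Big]\gtrsim n\exp\Big(\frac2n\sum_i\E\log(r_i-l_i)\Big)\gtrsim n\,4^{-c}. \]
By Lemma~\ref{key}(ii), applied at each leaf, $\E(\sum_iD_i)^2\leq9n$. The Cauchy--Schwarz inequality yields \eqref{goal}.

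The normal distribution satisfies (A) with $\mathcal Z=\{0,1\}$, so it remains to supply the term $1/n$. The minimum variance unbiased estimator of $\sigma$ is a multiple of $S$, and is thus a function of $n-1$ independent $N(0,\sigma^2)$ contrasts. By the Cram\'er--Rao inequality for these contrasts, its variance is at least $1/(2(n-1))$. So every unbiased estimator satisfies
\begin{equation}\label{floor}
\eps(T)\geq1/n.
\end{equation}
This proves the lower bound in Theorem~\ref{main}.

\subsection{Attaining the bound with quasi-ranges}\label{construct}

We use the following theorem of \citet{KMMS}. Suppose that prescribed ranks divide $1,\dots,n$ into blocks of sizes $n_1,n_2,\dots$. Then a randomized algorithm finds the order statistics of those ranks, and the position of every observation relative to them, with an expected number of comparisons at most
\begin{equation}\label{select}
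\sum_jn_j\log_2(n/n_j)+O(n).
\end{equation}
Our data are in random order, so some fixed choice of the random bits does as well on average. After repeated questions are deleted, this is a finite tree.

Let $V_s(X)$ be the sum of the $s$ largest observations. Then
\[ V_s(X)=\min_t\Big\{st+\sum_i(X_i-t)_+\Big\}, \]
and the minimum is attained at $t=X_{n+1-s:n}$. Thus for any $\xi$,
\begin{equation}\label{linearize}
V_s(X)=s\xi+\sum_i(X_i-\xi)_+-Z_{s,\xi}(X),
\end{equation}
where
\begin{equation}\label{rem}
Z_{s,\xi}(X)=\max_t\Big\{s(\xi-t)+\sum_i\big[(X_i-\xi)_+-(X_i-t)_+\big]\Big\}.
\end{equation}

Now let the population be normal, with distribution function $\Phi$. Fix an integer $k\geq1$ and put $\nu=\lfloor n/2\rfloor$. Let $s_1>s_2>\cdots>s_m$ be the distinct values among
\[ \lceil\nu(i/k)^5\rceil,\qquad i=1,\dots,k. \]
Set $\xi_j=\Phi^{-1}(1-s_j/n)\geq0$ for $1\leq j\leq m$, and set $\xi_0=-\xi_1$ and $\xi_{m+1}=\xi_m$. Our statistic is
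\begin{equation}\label{Ldef}
L=\sum_{j=1}^ma_j\big(R^{(1)}+\cdots+R^{(s_j)}\big),\qquad a_j=\xi_{j+1}-\xi_{j-1}\geq0.
\end{equation}
It is translation invariant and scale equivariant. It needs at most $2k+1$ blocks, so by \eqref{select} it is a rule of cost at most $\log_2k+C_0$, with $C_0$ absolute.

Since $R^{(1)}+\cdots+R^{(s)}=V_s(X)+V_s(-X)$, equation \eqref{linearize} gives
\begin{equation}\label{decomp}
L=\mbox{constant}+\sum_ig(X_i)-Z(X)-Z(-X),
\end{equation}
where
\[ g(x)=\xi_1^2+\sum_ja_j(|x|-\xi_j)_+,\qquad Z=\sum_ja_jZ_{s_j,\xi_j}. \]
The function $g$ interpolates $x^2$ linearly at the points $\pm\xi_j$, and follows the tangent lines beyond $\pm\xi_m$.

\begin{lemma}\label{twobounds}
Uniformly in $n$ and $k$,
\[ \E\big(g(X_1)-X_1^2\big)^2\lesssim k^{-4}+n^{-1}\qquad\mbox{and}\qquad\Var Z\lesssim1. \]
\end{lemma}

\begin{proof}
Let $\Lambda=-\log(1-\Phi)$. The usual bounds on Mills' ratio give
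\begin{equation}\label{mills}
\Lambda'(x)\asymp2+x\asymp\sqrt{\Lambda(x)}\qquad(x\geq-1).
\end{equation}
Put $t_j=\Lambda(\xi_j)$, so that $t_j=\log(n/s_j)$ for $1\leq j\leq m$. Note that $\xi_0>-1$, that $t_0\geq\log(3/2)$, and that $0\leq t_{j+1}-t_j\leq\log32$ for $0\leq j\leq m$.

\emph{The interpolation error.} Consider consecutive distinct values
\[ s=\lceil\nu(i/k)^5\rceil<s'=\lceil\nu((i+1)/k)^5\rceil. \]
The interval between the corresponding knots has probability $(s'-s)/n$. By \eqref{mills}, its length is $\lesssim\log(s'/s)\leq(s'-s)/s$. The interpolation error is at most the square of the length. So this interval and its reflection contribute
\[ \lesssim\frac{s'-s}{n}\left(\frac{s'-s}{s}\right)^4 \]
to the mean square. The intervals with $s'-s=1$ contribute $\lesssim n^{-1}\sum_{s\geq1}s^{-4}$ in total. If $s'-s\geq2$, then $s'-s<1+31\nu i^4/k^5$ implies $s'-s\leq62\nu i^4/k^5$. The contribution is then $\lesssim k^{-5}$, and there are fewer than $k$ such intervals.

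The central interval $[-\xi_1,\xi_1]$ has probability at most $1/n$ and bounded length. In the tails the error is $(|x|-\xi_m)^2$, and the hazard rate $\Lambda'$ is bounded below. So the tails contribute $\lesssim s_m/n\leq k^{-5}+n^{-1}$. This proves the first assertion.

\emph{The sample quantiles.} Let $\tau_j=X_{n+1-s_j:n}$ and $\delta_j=|\tau_j-\xi_j|$. We claim that
\begin{equation}\label{delta}
\|\delta_j\|_4\lesssim(s_jt_j)^{-1/2}.
\end{equation}
The variables $\Lambda(X_i)$ are standard exponential. By R\'enyi's representation, $\Lambda(\tau_j)$ is distributed as $\sum_{i=s_j}^nE_i/i$, with independent standard exponentials $E_i$. This sum has mean $t_j+O(1/s_j)$ and fourth central moment $O(s_j^{-2})$. Hence $\|\Lambda(\tau_j)-t_j\|_4\lesssim s_j^{-1/2}$.

When $\tau_j\geq-1$, integrating \eqref{mills} gives
\[ |\Lambda(\tau_j)-t_j|\gtrsim\delta_j\Big(2+\frac{\tau_j+\xi_j}2\Big)\gtrsim\delta_j\sqrt{t_j}. \]
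The event $\tau_j<-1$ requires more than half of the sample to lie below $-1$, so its probability is exponentially small in $n$. Since $\delta_j\leq\xi_j+\max_i|X_i|$, the Cauchy--Schwarz inequality shows that this event contributes $O(1/n)$ to $\|\delta_j\|_4$. As $s_jt_j\leq n$, this proves \eqref{delta}.

\emph{The remainder.} We combine \eqref{delta} with the Efron--Stein inequality, much as \citet{BT} do for a single order statistic. Let $X'$ be an independent copy of $X$, and let $Z^{(i)}$ be the value of $Z$ after $X_i$ is replaced by $X_i'$. The inequality states that
\[ \Var Z\leq\sum_i\E\big(Z-Z^{(i)}\big)_+^2 \]
\citep[Theorem~3.1]{BLM}.

Put $\theta_j=\min(\xi_j,\tau_j)$, which is nondecreasing in $j$. Then
\[ |(x-\xi_j)_+-(x-\tau_j)_+|\leq\delta_j\mathbf 1\{x>\theta_j\}. \]
The choice $t=\tau_j$ in \eqref{rem} is optimal for the original sample, and gives a lower bound for the altered one. Thus
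\[ Z-Z^{(i)}\leq\sum_ja_j\delta_j\big(\mathbf 1\{X_i>\theta_j\}+\mathbf 1\{X_i'>\theta_j\}\big). \]
Let $N_l$ be the number of coordinates of $X$ and $X'$ that exceed $\theta_l$. Squaring and summing over $i$ gives
\[ \Var Z\leq4\sum_{j\leq l}a_ja_l\E[\delta_j\delta_lN_l]. \]

We have $\|N_l\|_2\lesssim s_l$. Indeed, the number of coordinates of $X$ and $X'$ above $\xi_l$ is binomial with mean $2s_l$. Fewer than $s_l$ coordinates of $X$ exceed $\tau_l$. The number of coordinates of $X'$ above $\tau_l$ is conditionally binomial, with a success probability that has the $\mathrm{Beta}(s_l,n+1-s_l)$ distribution.

Finally, \eqref{mills} gives $a_j\lesssim(t_{j+1}-t_{j-1})/\sqrt{t_j}$. By H\"older's inequality, \eqref{delta}, and the identity $s_l/s_j=e^{-(t_l-t_j)}$,
\begin{align*}
\Var Z&\lesssim\sum_{j\leq l}(t_{j+1}-t_{j-1})(t_{l+1}-t_{l-1})\frac{e^{-(t_l-t_j)/2}}{t_jt_l}\\
&\lesssim\int_{\log(3/2)}^\infty\int_{\log(3/2)}^\infty\frac{e^{-|t-t'|/2}}{t\,t'}\,dt\,dt'<\infty.
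\end{align*}
The passage to the integral is valid because the gaps $t_{j+1}-t_j$ are bounded.
\end{proof}

By \eqref{decomp}, symmetry and Lemma~\ref{twobounds},
\[ \Var(\Psi-L)\lesssim nk^{-4}+1. \]
If $c\geq C_0$, take $k=\lfloor2^{c-C_0}\rfloor$. Then \eqref{upper} gives $\eps_n(c)\lesssim16^{-c}+1/n$. If $c<C_0$, the same bound follows from $\eps_n(c)\leq1$. This completes the proof of Theorem~\ref{main}. \qed

\section{Proof of Theorem~\ref{linear}}

With linear comparisons, a leaf may correspond to any polyhedron, and its volume alone no longer controls the error. On a cube of volume one the variance of $|X|^2$ has order $n$, while on a centered ball of volume one it is bounded. We must therefore use the fact that a leaf has few facets.

\subsection{A variance inequality for polytopes}

\begin{lemma}\label{polytope}
Let $X$ be uniform on an $n$-dimensional convex polytope $P\subset\mathbb R^n$ with at most $m$ facets. For every affine function $\ell$,
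\[ \Var\big(|X|^2-\ell(X)\big)\geq\kappa\,\frac{n\,(\vol P)^{4/n}}{\log(2m/n)}, \]
where $\kappa>0$ is an absolute constant.
\end{lemma}

\begin{remark}
The idea of cutting $P$ into pyramids and passing repeatedly to their bases is due to \citet{RV}. We put each apex at a centroid. This makes the squared heights of the pyramids telescope, so that no bound on the radius of $P$ is needed.
\end{remark}

\begin{proof}[Proof of Lemma~\ref{polytope}]
By scaling, assume that $\vol P=1$. For a face $G$ of $P$, let $\vol G$ be its volume in its own dimension, let $X_G$ be uniform on $G$, and put
\[ z_G=\E X_G,\qquad M(G)=\E|X_G-z_G|^2,\qquad v(G)=\min_{\ell\ \rm affine}\Var\big(|X_G|^2-\ell(X_G)\big). \]
Let $G$ have dimension $k\geq1$. Since the normal distribution maximizes entropy for a given second moment,
\begin{equation}\label{maxent}
M(G)\geq\frac{k}{2\pi e}(\vol G)^{2/k}.
\end{equation}

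\emph{One step.} Cut $G$ into pyramids with apex $z_G$, one over each facet $G'$ of $G$. If $h$ is the height of such a pyramid, its share of the volume is
\begin{equation}\label{share}
q=\frac{h\vol G'}{k\vol G}.
\end{equation}
Choose $G'$ with these probabilities, and then choose $Y$ uniformly on $G'$. Let $\rho$ be independent of these choices, with density $k\rho^{k-1}$ on $(0,1)$. Then $X_G$ may be represented as $z_G+\rho(Y-z_G)$. In particular $\E Y=z_G$. We have
\[ \E\rho^2=\frac k{k+2},\qquad\frac{\Var\rho^2}{(\E\rho^2)^2}=\frac4{k(k+4)}. \]
Because $|z_{G'}-z_G|\geq h$,
\begin{equation}\label{step1}
\frac{k+2}kM(G)=\E|Y-z_G|^2\geq\E M(G')+\E h^2.
\end{equation}

Now let $W=|X_G|^2-\ell(X_G)$. Then $\E(W\mid\rho)$ is $\rho^2\E|Y-z_G|^2$ plus a constant. Also $\E(W\mid Y)$ is $\frac k{k+2}|Y|^2$ plus an affine function of $Y$. Since $\rho$ and $Y$ are independent, $\Var W$ is at least the sum of the variances of these two conditional means. Hence
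\begin{equation}\label{step2}
v(G)\geq\frac{4M(G)^2}{k(k+4)}+\Big(\frac k{k+2}\Big)^2\E v(G').
\end{equation}

\emph{Iteration.} Repeating the step produces random faces $P=G_0\supset G_1\supset\cdots\supset G_n$ with $\dim G_i=n-i$. Let $h_i$ and $q_i$ be the height and share chosen in passing from $G_i$ to $G_{i+1}$. Put
\[ w_i=\frac{(n-i+1)(n-i+2)}{(n+1)(n+2)},\qquad u_i=\frac{w_i}{n}\E M(G_i). \]
With $k=n-i$ we have $w_{i+1}/w_i=k/(k+2)$. Multiplying \eqref{step1} by $w_{i+1}$ and averaging gives
\begin{equation}\label{tele}
w_{i+1}\E h_i^2\leq n(u_i-u_{i+1}).
\end{equation}
In particular, the $u_i$ are nonincreasing. Multiplying \eqref{step2} by $w_i^2$, averaging and summing gives
\begin{equation}\label{vsum}
v(P)\geq\sum_{i=0}^{n-1}\frac{4n^2u_i^2}{(n-i)(n-i+4)}\geq\frac45\sum_{i=0}^{n-1}u_i^2.
\end{equation}

Let $j=\lfloor n/(3\log(2m/n))\rfloor$. Since $m>n$, we have $j<n/2$, and so $w_i\geq1/4$ for $i\leq j$. By \eqref{vsum} and the Cauchy--Schwarz inequality, it suffices to show that
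\begin{equation}\label{enough}
u_0+\cdots+u_j\gtrsim j+1.
\end{equation}
This is clear if $\sum_{i<j}u_i>j$, so assume that $\sum_{i<j}u_i\leq j$. Summation by parts in \eqref{tele} gives
\[ \sum_{i<j}(i+1)\E h_i^2\leq4n\sum_{i<j}u_i\leq4nj. \]
By the inequality of arithmetic and geometric means,
\[ \prod_{i<j}\E h_i^2\leq\frac{(4n)^j}{j!}\leq e^{4n}. \]
Hence $\sum_{i<j}\E\log h_i\leq2n$.

Every face of $P$ has at most $m$ facets, so $\E\log q_i\geq-\log m$. Equation \eqref{share} now gives
\[ \E\log\vol G_j=\sum_{i<j}\E\log\frac{(n-i)q_i}{h_i}\geq-j\log\frac{2m}n-2n\geq-3n. \]
By \eqref{maxent} and Jensen's inequality, $u_j\geq e^{-12}/(16\pi e)$. Since the $u_i$ are nonincreasing, \eqref{enough} follows.
\end{proof}

\subsection{Reduction of the normal case to polytopes}

A standard normal variable is uniform on $[-B,B]$ given $B$, where $B$ has the $\chi$ distribution with three degrees of freedom. Represent each $X_i$ in this way, with independent half-widths $B_1,\dots,B_n$.

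Let $T$ be a rule of cost at most $c$ that uses linear comparisons. Let $\lambda$ be the leaf reached and $N$ its depth. Given $\lambda$ and the $B_i$, the function $T$ is affine, and $X$ is uniform on a polytope $P$. This polytope has at most $m=N+2n$ facets, and
\[ \vol P=\Pr(\lambda\mid B_1,\dots,B_n)\prod_i(2B_i). \]
The entropy bound used in \eqref{kraft}, applied conditionally on the $B_i$, gives
\[ \E\log\vol P\geq-cn\log2+n\E\log(2B_1), \]
and $\E\log(2B_1)$ is finite. By concavity, $\E\log\log(2m/n)\leq\log\log(2c+4)$. Lemma~\ref{polytope} and Jensen's inequality therefore yield
\begin{equation}\label{lingoal}
\E\big(|X|^2-T\big)^2\gtrsim n\exp\Big(\frac4n\E\log\vol P-\E\log\log\frac{2m}n\Big)\gtrsim\frac{n\,16^{-c}}{\log(2c+4)}.
\end{equation}
Since $\Psi=|X|^2-n$, equation \eqref{loss} gives $\eps_n^{\lin}(c)\gtrsim16^{-c}/\log(c+1)$. Together with \eqref{floor}, this proves Theorem~\ref{linear}. \qed

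\section{Proof of Theorem~\ref{general}}

The lower bound was proved in Section~\ref{lowerbound}. For the upper bound we may assume that $c$ is large, since $\eps_n(c)\leq1$.

Let $\Delta>0$ be small, and let $N$ be the least integer with $2^{-\eta N}\leq\Delta^2$. For $1\leq i<N$, the layer
\[ \{u:2^{-i-1}\leq d(u)\leq2^{-i}\} \]
consists of at most $2|\mathcal Z|$ intervals, of total length $O(2^{-i})$. Divide it into $O(\Delta^{-1}2^{2pi})$ cells, each of length at most $\Delta2^{-2p(i+1)}$. Add the components of $\{d<2^{-N}\}$ as further cells. The layer containing a uniform random point has bounded entropy, and its index has bounded mean. So the entropy of this partition of $(0,1)$ is at most $\log_2(1/\Delta)+O(1)$ bits.

Let $u_j$ be the division points, and put $\xi_j=Q(u_j)$. Let $g$ interpolate $\psi$ linearly at the $\xi_j$ and be constant beyond the two extreme knots. The image under $Q$ of a cell in layer $i$ has length at most $\Delta2^{-p(i+1)}$, and $|\psi''|\leq2^{p(i+1)}$ there. So $|g-\psi|\leq\Delta^2$ on that image. On the image of $\{d<2^{-N}\}$ we have $|g|\leq p2^{N(1/2-\eta)}$. By (A), that set contributes $O(2^{-2\eta N})$ to the mean square error. Thus
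\begin{equation}\label{gapprox}
\E\big(g(X_1)-\psi(X_1)\big)^2\lesssim\Delta^4.
\end{equation}

If $\mu$ is unknown, we make one adjustment. Differentiating $\E g(\mu+X_1)$ at $\mu=0$, and using the orthogonality of $\psi$ and $\psi_\mu$, gives
\[ \E g'(X_1)=\E\big[(g-\psi)(X_1)\,\psi_\mu(X_1)\big]=O(\Delta^2). \]
The function $g_0(x)=\min\{\max\{x,Q(1/4)\},Q(3/4)\}$ has $\E g_0'(X_1)=1/2$. Subtracting an $O(\Delta^2)$ multiple of $g_0$ from $g$ makes $\E g'(X_1)=0$. This preserves \eqref{gapprox}, and the two added knots raise the entropy by a bounded amount.

Now write $g(x)=a_0+\sum_ja_j(x-\xi_j)_+$, and put $s_j=\lfloor n(1-u_j)\rfloor$. For large $n$, let
\[ L=\sum_ja_jV_{s_j}(X)-bX_1, \]
where $b=0$ if $\mu$ is known and $b=\sum_ja_js_j$ otherwise. Then $L$ has the invariance required in Proposition~\ref{approx}. In the second case $\sum_ja_j(1-u_j)=\E g'(X_1)=0$, so $b$ stays bounded as $n\to\infty$ with $\Delta$ fixed.

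The expression maximized in \eqref{rem} is concave in $t$ and vanishes at $t=\xi$. Hence, almost surely,
\[ 0\leq Z_{s_j,\xi_j}\leq|X_{n+1-s_j:n}-\xi_j|\cdot\big|s_j-\#\{i:X_i>\xi_j\}\big|. \]
The second factor has $L^4$ norm $O(\sqrt n)$. The first tends to $0$ in probability, since $F$ is strictly increasing on its support. It also tends to $0$ in $L^4$. Indeed, for some $\gamma>0$ and all large $n$,
\[ \Pr(|X_{n+1-s_j:n}|>x)\leq2^n\Pr(|X_1|>x)^{\gamma n}, \]
and $\Pr(|X_1|>x)=O(x^{-2})$. So $\E Z_{s_j,\xi_j}^2=o(n)$ for each of the finitely many $j$. By \eqref{linearize} and \eqref{gapprox},
\[ \limsup_{n\to\infty}\frac1n\Var(\Psi-L)\lesssim\Delta^4. \]

The block sizes divided by $n$ converge to the lengths of the cells. By \eqref{select}, for large $n$ the cost of $L$ is at most $\log_2(1/\Delta)+C_1$, where $C_1$ depends only on the model. Take $\Delta=2^{C_1-c}$ and apply \eqref{upper}. \qed

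\section{Conclusion}

For a normal population with unknown mean, the least loss of an unbiased estimator built from $c\geq1$ ordinary comparisons per observation and a weighted sum has order $16^{-c}+1/n$. No use of subsamples, overlapping groups or adaptively chosen groups can improve on this by more than a constant factor. The order is attained by weighted sums of quasi-ranges of the whole sample. The same rate $16^{-c}$ governs large samples from populations satisfying Condition (A), while the exponential distribution with known origin escapes it because its score is affine.

The inequalities \eqref{goal} and \eqref{lingoal} do not assume unbiasedness, so they apply outside estimation as well. For example, a feedforward network with $cn$ rectified linear units and an affine output can be evaluated with $cn$ linear comparisons. Hence \eqref{lingoal} bounds from below its mean squared error in approximating $|X|^2$ for standard normal input, whatever its depth and weights.

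Two questions remain open. We have not determined the best constants, so Theorem~\ref{main} does not identify the best estimator at a particular small budget, such as the cost $5/4$ of the Grubbs--Weaver method. We also do not know whether the factor $\log(c+1)$ in Theorem~\ref{linear} can be removed.

\begin{thebibliography}{}

\bibitem[Boucheron et al., 2013]{BLM}
Boucheron, S., Lugosi, G. and Massart, P., 2013,
\emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}, Oxford University Press.

\bibitem[Boucheron and Thomas, 2012]{BT}
Boucheron, S. and Thomas, M., 2012,
Concentration inequalities for order statistics,
\emph{Electron. Commun. Probab.} 17, no.~51.

\bibitem[Chernoff et al., 1967]{CGJ}
Chernoff, H., Gastwirth, J. L. and Johns, M. V., 1967,
Asymptotic distribution of linear combinations of functions of order statistics with applications to estimation,
\emph{Ann. Math. Statist.} 38, 52--72.

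\bibitem[Dixon, 1957]{D}
Dixon, W. J., 1957,
Estimates of the mean and standard deviation of a normal population,
\emph{Ann. Math. Statist.} 28, 806--809.

\bibitem[Gish and Pierce, 1968]{GP}
Gish, H. and Pierce, J. N., 1968,
Asymptotically efficient quantizing,
\emph{IEEE Trans. Inform. Theory} 14, 676--683.

\bibitem[Grubbs and Weaver, 1947]{GW}
Grubbs, F. E. and Weaver, C. L., 1947,
The best unbiased estimate of population standard deviation based on group ranges,
\emph{J. Amer. Stat. Assoc.} 42, 224--241.

\bibitem[Harter and Balakrishnan, 1996]{HB}
Harter, H. L. and Balakrishnan, N., 1996,
\emph{CRC Handbook of Tables for the Use of Order Statistics in Estimation}, CRC Press.

\bibitem[Ibragimov and Has'minskii, 1981]{IH}
Ibragimov, I. A. and Has'minskii, R. Z., 1981,
\emph{Statistical Estimation: Asymptotic Theory}, Springer.

\bibitem[Jones, 1946]{J}
Jones, A. E., 1946,
A useful method for the routine estimation of dispersion from large samples,
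\emph{Biometrika} 33, 274--282.

\bibitem[Kahn and Kim, 1995]{KK}
Kahn, J. and Kim, J. H., 1995,
Entropy and sorting,
\emph{J. Comput. System Sci.} 51, 390--399.

\bibitem[Kaligosi et al., 2005]{KMMS}
Kaligosi, K., Mehlhorn, K., Munro, J. I. and Sanders, P., 2005,
Towards optimal multiple selection,
in \emph{Automata, Languages and Programming}, Lecture Notes in Computer Science 3580, Springer, 103--114.

\bibitem[Lloyd, 1952]{L}
Lloyd, E. H., 1952,
Least-squares estimation of location and scale parameters using order statistics,
\emph{Biometrika} 39, 88--95.

\bibitem[Mosteller, 1946]{Mo}
Mosteller, F., 1946,
On some useful ``inefficient'' statistics,
\emph{Ann. Math. Statist.} 17, 377--408.

\bibitem[Rademacher and Vempala, 2008]{RV}
Rademacher, L. and Vempala, S., 2008,
Dispersion of mass and the complexity of randomized geometric algorithms,
\emph{Adv. Math.} 219, 1037--1069. Theorem numbering as in arXiv:cs/0608054.

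\bibitem[Sills and Champ, 2018]{SC}
Sills, A. V. and Champ, C. W., 2018,
The exponential distribution analog of the Grubbs--Weaver method,
arXiv:1812.02072.

\bibitem[Stanley, 1986]{St}
Stanley, R. P., 1986,
Two poset polytopes,
\emph{Discrete Comput. Geom.} 1, 9--23.

\end{thebibliography}

\end{document}
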